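\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\re}{\operatorname{Re}}

\title{Two Multi-Frequency Echoes Determine a Generic Planar Medium of Finite Smoothness in a Circular Jacket}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we study the planar inverse medium problem when the frequency varies but only finitely many incident and observation directions are used. In the Born approximation, such data give the Fourier transform of the medium on finitely many lines and do not determine it. We show that multiple scattering can remove this obstruction. We consider bounded real contrasts that are radial, nonnegative and not identically zero outside a given disc. This outer part, the jacket, is unknown and may be arbitrarily weak. For almost every pair of directions, the two exact backscattered signals on any frequency interval determine the medium within its class, provided that its harmonic moments satisfy an explicit richness condition. For each finite $s$, the condition holds on a residual and prevalent set of the $C^s$ functions supported in the closed disc, and a competing medium need only vanish to order $s$ at the edge of the disc. With $s=0$, it also holds almost surely for Mat\'ern random media of smoothness below $1/2$. If a rich medium is known outside a compact subset of the disc, one signal suffices.
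\end{abstract}

\section{Introduction}
In inverse medium scattering, the refractive index of an object is to be found from the waves that it scatters. In radar and ultrasound imaging, sweeping the frequency is usually much cheaper than adding sensors. This raises a basic question: can frequencies take the place of directions?

The question is implicit in the multi-level method of Liu, Cao, Lin and Zhong \cite{LCLZ}. As in recursive linearization \cite{Chen,BLLT}, their reconstruction is updated whenever a frequency is added. However, the same $32\times8$ pairs of directions are used at every level. Their data are thus finitely many functions of one variable, while the unknown is a function of two. Their analysis concerns the fit to the training samples for the source problem, and it leaves open whether data of this kind can determine a medium.

Earlier uniqueness results fall into two groups.
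\begin{itemize}
\item[(i)] Results for general media use a continuum of directions. This is so for full data \cite{Cal,Buk}, including recent stability estimates for nontrapping media \cite{New}. It is also so for the generic results on backscattering and fixed angle scattering by potentials \cite{ER,Ste}, and for the theorem of Rakesh and Salo \cite{RS}, which uses two incident directions and all observation directions.
\item[(ii)] Results with finitely many pairs of directions recover geometric information. Examples are strips and polygons that locate a source or an obstacle \cite{SK,JL}, and local data at a reflection point of a convex obstacle \cite{LLS}. Christiansen \cite{Chr} recovered the Taylor series of the boundary of certain obstacles from one or two pairs, and hence some analytic obstacles.
\end{itemize}
The result of \cite{Chr} is the closest to ours in its use of data. We know of no earlier theorem that recovers a generic penetrable medium from finitely many pairs of directions.

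In this work, we prove such a theorem in the plane with two backscattered signals, which we call echoes. The media are real and bounded. Outside a given disc $\Omega$ they are radial, nonnegative and not identically zero, as for an object in a pipe or in a host cylinder. The angle between the two directions satisfies a Diophantine condition that holds almost everywhere. Theorem~\ref{main} shows that the echoes determine every such medium that is \emph{rich} at $\partial\Omega$, among all such media with the same order of vanishing at $\partial\Omega$. There is no assumption of smallness, analyticity or nontrapping, and the competing medium need not be rich or close to the true one. Theorem~\ref{generic} shows that richness is typical at every finite order of smoothness, in the senses of category and of prevalence, and that it holds almost surely for rough Gaussian media. In the random case the realization itself is determined, rather than its statistics as in \cite{LPS}.

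The proof has three steps. First, the planar Green function depends on both $\kappa$ and $\log\kappa$, and these can be varied independently. The underlying structure of the logarithmic sheets is classical; see \cite{CH}. Second, near a sequence of values of the new variable, which we call levels, the jacket turns the plane wave into a multipole of high order $n$. Single scattering of this multipole measures the fine structure of the medium at $\partial\Omega$. Third, this fine structure converts multipoles into slowly varying sources on $\partial\Omega$, so multiple scattering measures the response to these sources. The medium thus supplies its own array of sensors, and the data calibrate the array.

The third step is similar in spirit to one-channel time reversal \cite{DF}, to imaging through a coding mask \cite{Kru}, and to the pseudorandom source of Helin, Lassas and Oksanen \cite{HLO}, which packs many experiments into one. Here the code is part of the unknown. The last step of the proof is Calder\'on's argument \cite{Cal}.

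Section~\ref{setting} describes the data and the media. Section~\ref{frame} develops the continuation framework. Uniqueness is proved in Section~\ref{unique} and the typicality of richness in Section~\ref{typical}. Section~\ref{concl} discusses the limitations.

\section{Problem Setting}\label{setting}
Let $\Omega$ be the unit disc, let $(r,\theta)$ be polar coordinates, and set $\zeta=re^{\ii\theta}$. We write $\ip fg=\int fg$ for the bilinear pairing and $\langle l\rangle=1+|l|$.

\medskip\noindent\textbf{Echoes.}
Let $q$ be real, bounded and compactly supported, with $\operatorname{ess\,inf}(1+q)>0$. Let $\mathbf p=(\cos\beta,\sin\beta)$ and $u^{\rm inc}=e^{\ii\kappa\mathbf p\cdot x}$. The total field solves $\Delta u+\kappa^2(1+q)u=0$, and $u-u^{\rm inc}$ is outgoing. Equivalently,
\[
u=u^{\rm inc}+\kappa^2\Phi_\kappa(qu),
\]
where $\Phi_\kappa$ has kernel $\frac{\ii}{4}H_0^{(1)}(\kappa|x-y|)$. By Rellich's lemma and unique continuation, this equation is uniquely solvable for every $\kappa>0$ \cite{CK}. The \emph{echo} is
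\[
E_q(\kappa;\beta)=\kappa^2\ip{qu}{u^{\rm inc}}.
\]
Up to a known factor, it is the far-field pattern in the direction $-\mathbf p$. By Green's identity it is also, up to the factor $\kappa^2$, the boundary integral used as data in \cite{LCLZ}, with both directions equal to $\mathbf p$.

\medskip\noindent\textbf{Admissible media.}
For $s\ge0$, let $\mathcal U_s$ consist of those $q$ as above for which $q=a+b$, where
\begin{itemize}
\item $a$ vanishes outside $\Omega$, and $|a|\le C(1-r)^s$ in $\Omega$ for some $C$;
\item $b=b(r)\ge0$ vanishes in $\Omega$ and is positive on a set of positive measure.
\end{itemize}
We call $b$ the \emph{jacket}. Both $a$ and $b$ are unknown. For $s=0$ the bound on $a$ is no restriction.

\medskip\noindent\textbf{Directions.}
We use $\beta\in\{0,\gamma\}$, where for every $\varepsilon>0$ there is $c_\varepsilon>0$ with
\begin{equation}\label{dio}
|\sin l\gamma|\ge c_\varepsilon l^{-1-\varepsilon},\qquad l=1,2,\ldots.
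\end{equation}
This holds for almost every $\gamma$, and for example for $\gamma=\pi/\sqrt2$. It implies that, given $|\omega|=1$ and a parity, every interval of large length $\ell$ contains an integer $n$ of that parity with
\begin{equation}\label{dense}
|e^{\ii n\gamma}-\omega|\le C_\varepsilon\ell^{-1+\varepsilon}.
\end{equation}
Indeed, Dirichlet's theorem gives a reduced fraction $P/Q$ with $Q\le\ell/4$ and $|Q\gamma/\pi-P|\le4/\ell$. By \eqref{dio}, $Q\ge c\ell^{1-\varepsilon}$. Any $Q$ consecutive multiples of $\gamma/\pi$ are $2/Q$-dense modulo one.

\medskip\noindent\textbf{Two obstructions.}
One echo cannot suffice in general, since it is unchanged when the medium is reflected in the line of incidence. Two echoes do not suffice in the Born approximation $\kappa^2\int qe^{2\ii\kappa\mathbf p\cdot x}\dd x$. If $\mathbf p,\mathbf p'$ are the two directions, the Born data are unchanged when $\partial_{\mathbf p^\perp}\partial_{\mathbf p'^\perp}h$ is added to $q$, for any $h\in C_c^\infty(\Omega)$.

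\section{Multi-Level Continuation Framework}\label{frame}
Fix $q,\tilde q\in\mathcal U_s$, supported in a disc $B=\{r<R\}$. A tilde marks objects that belong to $\tilde q$. We suppress $\beta$. Constants may depend on both media.

\subsection{The Logarithm as a Second Variable}
Let $\Pi_\kappa$ have kernel $\frac1{2\pi}J_0(\kappa|x-y|)$. The series for $H_0^{(1)}$ shows that
\[
\Phi_{\kappa,z}=\Phi_\kappa+(z+\log\kappa)\Pi_\kappa
\]
is an entire function of $(\kappa,z)\in\mathbb C^2$ with values in the compact operators on $L^2(B)$. Wherever the inverse exists, define
\[
E_q(\kappa,z)=\kappa^2\ip{q(I-\kappa^2\Phi_{\kappa,z}q)^{-1}u^{\rm inc}}{u^{\rm inc}}.
\]
The measured echo is $E_q(\kappa,-\log\kappa)$.

\begin{lemma}\label{two}
Suppose that the echoes of $q$ and $\tilde q$ in one direction agree on a set with an accumulation point in $(0,\infty)$. Then there is $\kappa_0>0$ such that $E_q(\kappa,z)=E_{\tilde q}(\kappa,z)$ whenever $0<|\kappa|<\kappa_0$ and both sides are defined.
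\end{lemma}
\begin{proof}
The echoes are real analytic, so they agree on $(0,\infty)$. For small $|\kappa|$, a Neumann series gives
\[
I-\kappa^2\Phi_{\kappa,z}q=(I-\kappa^2\Phi_{\kappa,0}q)(I-zK),\qquad
K=\kappa^2(I-\kappa^2\Phi_{\kappa,0}q)^{-1}\Pi_\kappa q.
\]
By the addition theorem for $J_0$, the singular values of $K$ satisfy $s_j\le C2^{-j}$. Both $\det(I-zK)$ and $\det(I-zK)(I-zK)^{-1}$ are holomorphic and bounded by $\prod_j(1+|z|s_j)$ \cite[Chapters IV and V]{GK}. Hence
\[
F=\det(I-zK)\det(I-z\tilde K)\,(E_q-E_{\tilde q})
\]
is holomorphic on $\{|\kappa|<\kappa_0\}\times\mathbb C$, and $|F|\le\exp(C\log^2(2+|z|))$.

Now $F(e^{-z},z)$ vanishes for large real $z$, and therefore whenever $|e^{-z}|<\kappa_0$. Thus $F(\kappa,\cdot)$ vanishes on $-\log\kappa+2\pi\ii\mathbb Z$. By Jensen's formula it vanishes identically.
\end{proof}

\subsection{The Jacket}
For $m\ge0$ set $c_m=(\kappa/2)^m/m!$ and
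\begin{equation}\label{bessel}
g_m(r)=\frac{J_m(\kappa r)}{c_m}=r^m\sum_{l\ge0}\frac{m!\,(-\kappa^2r^2/4)^l}{l!\,(m+l)!},\qquad
y_m(r)=c_m\Big(\frac{\ii\pi}2H_m^{(1)}(\kappa r)+J_m(\kappa r)\log\kappa\Big).
\end{equation}
Both are entire in $\kappa$. If an operator has kernel $\frac1{2\pi}\sum_{m\in\mathbb Z}k_{|m|}(r,r')e^{\ii m(\theta-\theta')}$, we call $k_m$ its $m$-th mode. By the addition theorem, $\Pi_\kappa$ has modes $c_m^2g_m(r)g_m(r')$. The modes of $\Phi_{\kappa,z}$ are $g_m(r_<)(y_m+zc_m^2g_m)(r_>)$, where $r_<=\min(r,r')$ and $r_>=\max(r,r')$.

Let $\varphi_m$ solve the Volterra equation
\[
\varphi_m(r)=g_m(r)-\kappa^2\int_0^r\big(g_m(r)y_m(t)-y_m(r)g_m(t)\big)b(t)\varphi_m(t)\,t\dd t.
\]
Then $\varphi_me^{\pm\ii m\theta}$ are the regular separated solutions for the medium $b$, and $\varphi_m=g_m$ for $r\le1$. Define
\[
\alpha_m=1-\kappa^2\!\int b\,y_m\varphi_m\,r\dd r,\qquad
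\lambda_m=\kappa^2\!\int b\,g_m\varphi_m\,r\dd r,\qquad
d_m(z)=\alpha_m-zc_m^2\lambda_m.
\]
Direct substitution gives
\begin{equation}\label{mode}
(I-\kappa^2\Phi_{\kappa,z}b)(\varphi_me^{\pm\ii m\theta})=d_m(z)\,g_me^{\pm\ii m\theta}.
\end{equation}
Each angular component of a null vector of this operator is a regular separated solution. So the operator is invertible when no $d_m(z)$ vanishes.

Put $\mu_m=\int b\,r^{2m+1}\dd r$, and fix $\rho>1$ with $\int_\rho^Rb\dd r>0$. Then
\begin{equation}\label{mu}
\mu_m\ge c\rho^{2m},\qquad 1\le\mu_{m+1}/\mu_m\le R^2.
\end{equation}
The series \cite[10.8.1]{DLMF} gives $y_m=O(r^{-m}/m)$ on $[1,R]$. The Volterra equation for $r^{-m}\varphi_m$ therefore has kernel $O(1/m)$. Locally uniformly in $\kappa$, and uniformly for $r\le R$, we obtain
\begin{equation}\label{asym}
\varphi_m=r^m(1+O(1/m)),\qquad \alpha_m=1+O(1/m),\qquad \lambda_m=\kappa^2\mu_m(1+O(1/m)).
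\end{equation}
At $\kappa=0$ we have $\alpha_m=1$ and $\kappa^{-2}\lambda_m=\mu_m$. Hence the set $Z$ of all zeros of the functions $\alpha_m\lambda_m$ is closed and discrete.

\medskip\noindent\textbf{The limiting Green operator.}
Let $\kappa\notin Z$ and $G_z=(I-\kappa^2\Phi_{\kappa,z}b)^{-1}\Phi_{\kappa,z}$. We have
\[
G_z-G_{z'}=(z-z')(I-\kappa^2\Phi_{\kappa,z}b)^{-1}\Pi_\kappa(I-\kappa^2b\,\Phi_{\kappa,z'})^{-1}.
\]
By \eqref{mode}, this equals $S_z-S_{z'}$, where $S_z$ has modes
\begin{equation}\label{S}
\frac{\varphi_m(r)\varphi_m(r')}{\lambda_m\,d_m(z)}.
\end{equation}
By \eqref{mu} and \eqref{asym}, the series for $S_z$ converges uniformly on the disc $\Omega_1=\{r<\sqrt\rho\}$. Thus
\[
G=G_z-S_z
\]
is a compact symmetric operator on $L^2(\Omega_1)$. It is independent of $z$ and holomorphic in $\kappa\notin Z$, and $(\Delta+\kappa^2(1+b))Gf=-f$.

Let $H^{-2}$ denote the dual of $H^2(\Omega)$. It contains the finite measures on $\overline\Omega$, and $x\mapsto\delta_x$ is continuous into it. Let $L$ have kernel $-\frac1{2\pi}\log|x-y|$. By interior regularity, $G$ and $L$ map $L^2(\Omega_1)$ to $H^2(\Omega)$. By duality they map $H^{-2}$ to $L^2(\Omega_1)$. Since $\Delta(G-L)f=-\kappa^2(1+b)Gf$, interior regularity also shows that $G-L$ maps $H^{-2}$ to $H^2(\Omega)$.

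\medskip\noindent\textbf{The interior medium.}
On $L^2(\Omega)$ define
\[
V=\kappa^2a,\qquad T_z=V(I-G_zV)^{-1},\qquad T=V(I-GV)^{-1}.
\]
We call $\kappa\notin Z$ \emph{regular} if $I-GV$ is invertible. In that case $T$ is symmetric and
\begin{equation}\label{split}
T=V+VLV+V\mathcal RV,\qquad \mathcal R=G-L+GTG:\ H^{-2}\to H^2(\Omega).
\end{equation}
The next lemma is proved in the Appendix.

\begin{lemma}\label{imag}
For large $\tau$, the point $\kappa=\ii\tau$ is regular unless it lies in $Z$. For distinct $x,y\in\partial\Omega$, the quantity $\ip{TG\delta_x}{G\delta_y}$ decays exponentially as $\tau\to\infty$ through such points.
\end{lemma}

By the analytic Fredholm theorem, the points that are not regular form a closed countable set. The points regular for both media therefore form a connected open set. Fix a circle $\Gamma$ in this set, centered at $0$ and of radius less than $\kappa_0$. All estimates below are uniform for $\kappa\in\Gamma$.

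\subsection{The Levels}
Set $z_m=\alpha_m/(c_m^2\lambda_m)$, so that $d_m(z)=\alpha_m(1-z/z_m)$. On $\Gamma$,
\begin{equation}\label{scale}
|\alpha_m|\asymp1,\qquad |z_m|\asymp|c_m|^{-2}\mu_m^{-1},\qquad |z_{m+1}/z_m|\asymp\langle m\rangle^2.
\end{equation}
Let $v_z=(I-\kappa^2\Phi_{\kappa,z}b)^{-1}u^{\rm inc}$ and $e_m=g_m(r)\cos m(\theta-\beta)$. Put $k_0=1$ and $k_m=2$ for $m\ge1$. The Jacobi--Anger expansion and \eqref{mode} give
\begin{equation}\label{field}
v_z|_\Omega=\sum_{m\ge0}w_m(z)e_m,\quad w_m(z)=\frac{k_m\ii^mc_m}{d_m(z)},\qquad
E_b(\kappa,z)=2\pi\sum_{m\ge0}\frac{(-1)^mk_m}{z_m-z}.
\end{equation}
The factorization $I-\kappa^2\Phi_{\kappa,z}q=(I-\kappa^2\Phi_{\kappa,z}b)(I-G_zV)$ gives
\begin{equation}\label{twopot}
E_q-E_b=\ip{T_zv_z}{v_z}.
\end{equation}
We call $z$ \emph{$\delta$-separated} if $|z-z_m|\ge\delta|z_m|$ for all $m$. The $n$-th \emph{level} consists of the circle $\mathcal C_n=\{|z-z_n|=|z_n|/2\}$ and the point $nz_n$. For large $n$ it is $\frac12$-separated.

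\begin{lemma}\label{level}
The following hold.
\begin{itemize}
\item[(a)] For fixed $\delta>0$, $E_q(\kappa,z)$ is defined for large $\delta$-separated $z$, and $z(E_q-E_b)\to0$ as $z\to\infty$ through such points.
\item[(b)] On the $n$-th level, $\|v_z\|_{L^2(\Omega)}\le C|c_n|$ and $E_q-E_b=\ip{Tv_z}{v_z}+O(|c_n|^2\rho^{-2n})$.
\item[(c)] At $z=nz_n$, $|w_n|\asymp|w_{n+1}|\asymp|c_n|/n$ and $|w_m|\le C|w_n|(C/n)^{\operatorname{dist}(m,\{n,n+1\})}$.
\end{itemize}
\end{lemma}
\begin{proof}
For separated $z$ we have $|d_m(z)|^{-1}\le C\min(1,|z_m/z|)$. In the norms of $L^2(\Omega)$, it follows that
\[
\|S_z\|\le C\sup_m\mu_m^{-1}\min(1,|z_m/z|),\qquad
|z|^{1/2}\|v_z\|\le C\sum_m\mu_m^{-1/2}\min(|z/z_m|,|z_m/z|)^{1/2}.
\]
Both bounds tend to zero as $z\to\infty$, by \eqref{mu}. So $T_z$ exists and equals $T+O(\|S_z\|)$, and (a) follows from \eqref{twopot}.

For $m>n$ we have $|c_m/c_n|\le(C/n)^{m-n}$. For $m<n$, the inequality $n!/m!\ge(n/e)^{n-m}$ gives $|c_n/c_m|\le(C/n)^{n-m}$. With \eqref{mu} and \eqref{scale}, this yields
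\[
|c_m|\,|z_m/z_n|\le C|c_n|(C/n)^{n-m},\qquad \mu_m^{-1}|z_m/z_n|\le C\mu_n^{-1}(C/n)^{2(n-m)},\qquad m<n.
\]
Thus $|w_m|\le C|c_n|(C/n)^{|m-n|}$ and $\|S_z\|\le C\rho^{-2n}$ on the $n$-th level, which proves (b). At $z=nz_n$ the bounds for $m<n$ gain a factor $1/n$. Moreover, $d_n=\alpha_n(1-n)$ and $d_{n+1}=1+O(1/n)$ there. This proves (c).
\end{proof}

\section{Uniqueness with Two Echoes}\label{unique}
Define the harmonic moments of $a$ and a set of indices by
\[
M_n(a)=\int_\Omega a\,\zeta^n\dd x,\qquad \mathcal N=\{n\ge1:\ |\cos n\gamma|\le n^{-3/4}\}.
\]
By \eqref{dense} with $\ell=J^{4/5}$, the set $\mathcal N\cap[J,2J]$ has at least $cJ^{1/5}$ elements for large $J$. For a sequence $f=(f_l)$ put
\[
\|f\|_n^2=\sum_{|l|\le n^{2/3}}\langle l\rangle^{-3}|f_l|^2.
\]
Let $\mathcal F$ be the countable set of finitely supported sequences with $f_{-l}=\overline{f_l}\in\mathbb Q+\ii\mathbb Q$. We identify $f\in\mathcal F$ with the real function $f(\theta)=\sum_lf_le^{-\ii l\theta}$.

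\begin{assumption}[Richness of order $s$]\label{rich}
There is $\varepsilon_0>0$ with the following property. For every $f\in\mathcal F$, there are indices $n\to\infty$ in $\mathcal N$ and numbers $\sigma_n\ge n^{-s-2+\varepsilon_0}$ such that
\begin{equation}\label{window}
\|\sigma_n^{-1}M_{n+\cdot}(a)-f\|_n\to0.
\end{equation}
\end{assumption}

In words, every finite pattern occurs among the moments of $a$, at an amplitude that is not too small. A bounded change of $a$ on a compact subset of $\Omega$ alters $M_n$ by an exponentially small amount, so it preserves richness.

\begin{theorem}\label{main}
Let $s\ge0$, let $\gamma$ satisfy \eqref{dio}, and let $\mathcal I$ be a set of wavenumbers with an accumulation point in $(0,\infty)$. Let $q=a+b\in\mathcal U_s$ with $a$ rich of order $s$, and let $\tilde q\in\mathcal U_s$ be arbitrary.
\begin{itemize}
\item[(i)] If $E_q(\kappa;\beta)=E_{\tilde q}(\kappa;\beta)$ for all $\kappa\in\mathcal I$ and $\beta\in\{0,\gamma\}$, then $q=\tilde q$.
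\item[(ii)] If $q=\tilde q$ outside a compact subset of $\Omega$, then equality for $\beta=0$ alone implies $q=\tilde q$.
\end{itemize}
\end{theorem}

By (ii), once a single rich background is fixed and known, one echo determines \emph{every} admissible perturbation with compact support in $\Omega$.

The proof relies on four lemmas. In the first three we assume the equality of the echoes in (i).

\begin{lemma}\label{jacket}
We have $b=\tilde b$.
\end{lemma}
\begin{proof}
Fix $\kappa\in\Gamma$ whose argument is an irrational multiple of $\pi$. By Lemmas~\ref{two} and \ref{level}(a), $z(E_b-E_{\tilde b})\to0$ through points separated from both sequences of poles.

Let $0<\delta<1$. Suppose that, for infinitely many $n$, no $\tilde z_m$ lies within $\delta|z_n|$ of $z_n$. Then the integral of $E_b-E_{\tilde b}$ over $|z-z_n|=\delta|z_n|/2$ tends to zero along these $n$. By \eqref{field} it has modulus $8\pi^2$, a contradiction. The same argument applies with the media exchanged.

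In both sequences the ratios of consecutive moduli tend to infinity. Hence there is an integer $h$ with $\tilde z_{n+h}/z_n\to1$. By \eqref{asym}, this ratio is a positive multiple of $\kappa^{-2h}(1+o(1))$. The choice of $\kappa$ forces $h=0$, and so $\tilde\mu_n/\mu_n\to1$. It follows that $\tilde z_n/z_n\to1$ uniformly on all of $\Gamma$.

The estimates of Lemma~\ref{level}(b) now apply to both media on $\mathcal C_n$, and give $|E_b-E_{\tilde b}|\le C|c_n|^2$ there. Integrating $(z-z_n)(E_b-E_{\tilde b})$ over $\mathcal C_n$, we get $|\tilde z_n-z_n|\le C|c_nz_n|^2$. Equivalently,
\[
\kappa^{-2}(\lambda_n\tilde\alpha_n-\tilde\lambda_n\alpha_n)=O(1)\quad\text{on }\Gamma.
\]
The left side is entire in $\kappa$ and equals $\mu_n-\tilde\mu_n$ at $\kappa=0$. By the maximum principle, $\mu_n-\tilde\mu_n$ is bounded. Therefore
\[
\int_1^R\frac{(b-\tilde b)\,r\dd r}{w-r^2}=\sum_{n\ge0}(\mu_n-\tilde\mu_n)w^{-n-1}
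\]
extends holomorphically to $|w|>1$. Stieltjes inversion gives $b=\tilde b$.
\end{proof}

From now on the two media share $G$, $v_z$ and $E_b$. Set $t_{m,l}=\ip{(T-\tilde T)e_m}{e_l}$.

\begin{lemma}\label{diag}
For each measured direction, $t_{n,n}=O(\rho^{-2n})$ and $t_{n,n+1}=O(n^{-s-2})$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{two} and \ref{level}(b),
\[
Q(z)=\sum_{m,l\ge0}w_m(z)w_l(z)t_{m,l}=O(|c_n|^2\rho^{-2n})
\]
on the $n$-th level. The function $d_n^2Q$ is holomorphic inside $\mathcal C_n$ and equals $4(-1)^nc_n^2t_{n,n}$ at $z_n$. The maximum principle gives the first estimate.

By \eqref{split},
\[
|\ip{Te_m}{e_l}|\le C\||a|^{1/2}e_m\|_{L^2}\||a|^{1/2}e_l\|_{L^2}\le C(\langle m\rangle\langle l\rangle)^{-(s+1)/2},
\]
and likewise for $\tilde T$. Take $z=nz_n$. By Lemma~\ref{level}(c), the terms of $Q$ with an index outside $\{n,n+1\}$ sum to $O(|w_n|^2n^{-s-2})$. The two diagonal terms have already been estimated. What remains is $2w_nw_{n+1}t_{n,n+1}$, and the second estimate follows.
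\end{proof}

The next lemma shows that the competing medium carries the same patterns as the true one.

\begin{lemma}\label{moments}
For every $\varepsilon>0$, $\|M_{n+\cdot}(a-\tilde a)\|_n=O(n^{-s-2+\varepsilon})$ for $n\in\mathcal N$.
\end{lemma}
\begin{proof}
Let $W=a-\tilde a$. We have $|ae_n|\le C(1-r)^sr^n$, so $\|ae_n\|_{L^1}\le Cn^{-s-1}$. Also, the angular integral of $|\log|x-y||$ over a circle $|y|=r'$, weighted by $r'$, is uniformly bounded. The last two terms of \eqref{split} therefore contribute $O(n^{-2s-2})$ to $t_{n,n}$ and $t_{n,n+1}$. In the first term, replacing $g_m$ by $r^m$ costs $O(n^{-s-2})$. Lemma~\ref{diag} and the product formula for cosines now give
\begin{equation}\label{bragg}
\re\big(e^{-\ii N\beta}M_N(W)\big)=-A_p^\beta(N)+O(N^{-s-2}),\qquad
A_p^\beta(t)=\int_\Omega Wr^t\cos p(\theta-\beta)\dd x.
\end{equation}
Here $\beta\in\{0,\gamma\}$ and $N=2n+p$ with $p\in\{0,1\}$.

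We claim that $A_p^\beta(t)=O(t^{-s-2+\varepsilon})$ for every $\varepsilon>0$. Fix a sign and put $F=A_p^\gamma\mp A_p^0$. Then $|F^{(k)}(t)|\le C_kt^{-s-1-k}$ for all $k$. Since $|M_N(W)|\le CN^{-s-1}$, \eqref{bragg} gives
\[
|F(N)|\le C|e^{\ii N\gamma}\mp1|\,N^{-s-1}+CN^{-s-2}
\]
for $N$ of parity $p$. Let $\ell=t^{1-\varepsilon}$, and fix an integer $k\ge1/\varepsilon$. By \eqref{dense}, the interval $[t,t+2k\ell]$ contains $k$ such integers, at mutual distances at least $\ell$, where $|F|\le Ct^{-s-2+2\varepsilon}$. Lagrange's interpolation formula with remainder yields
\[
|F(t)|\le Ct^{-s-2+2\varepsilon}+C\ell^kt^{-s-1-k}\le Ct^{-s-2+2\varepsilon}.
\]
Using both signs proves the claim. The two equations \eqref{bragg} then give
\[
|M_N(W)|\le C_\varepsilon N^{-s-2+\varepsilon}/|\sin N\gamma|.
\]

Finally, let $n\in\mathcal N$ be large, $|l|\le n^{2/3}$ and $\varepsilon<1/8$. Since $2|\cos l\gamma|\ge|\sin2l\gamma|$, condition \eqref{dio} gives
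\[
|\sin(n+l)\gamma|\ge|\sin n\gamma|\,|\cos l\gamma|-n^{-3/4}\ge c\langle l\rangle^{-1-\varepsilon}.
\]
Hence $\|M_{n+\cdot}(W)\|_n^2\le Cn^{2(-s-2+\varepsilon)}\sum_{|l|\le n}\langle l\rangle^{-1+2\varepsilon}\le Cn^{2(-s-2+2\varepsilon)}$.
\end{proof}

The last lemma turns a pattern into a source on $\partial\Omega$. Let $\omega_f$ be the measure $f(\theta)\dd\theta/2\pi$ on $\partial\Omega$.

\begin{lemma}\label{source}
Let $a$ be real with $|a|\le C(1-r)^s$, and let $\beta=0$. If \eqref{window} holds along a sequence with $\sigma_n\ge n^{-s-2+\varepsilon_0}$, then $\sigma_n^{-1}ae_n\to\omega_f$ in $H^{-2}$, uniformly on $\Gamma$.
\end{lemma}
\begin{proof}
Let $\phi$ be real with $\|\phi\|_{H^2(\Omega)}\le1$, and write $\phi(1,\theta)=\sum_l\phi_le^{\ii l\theta}$. The trace theorem gives $\sum_l\langle l\rangle^3|\phi_l|^2\le C$. Applied to $\nabla\phi$, it also gives $\|\phi(r,\cdot)-\phi(1,\cdot)\|_{L^2(\mathrm d\theta)}\le C(1-r)$. Put $\ell=n^{2/3}$. For $|l|\le\ell$ we have $|r^l-1|\le|l|(1-r)r^{-\ell}$. Therefore
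\[
\Big\|\phi(r,\cdot)-\sum_{|l|\le\ell}\phi_l\zeta^l\Big\|_{L^2(\mathrm d\theta)}\le C(1-r)r^{-\ell}+C\ell^{-3/2}.
\]
We multiply by $a\zeta^n$ and integrate to obtain
\[
\int_\Omega a\zeta^n\phi\dd x=\sum_{|l|\le\ell}\phi_lM_{n+l}(a)+O(n^{-s-2}).
\]
By \eqref{window} and the Cauchy--Schwarz inequality, the right side divided by $\sigma_n$ tends to $\sum_l\phi_lf_l=\ip{\omega_f}\phi$, uniformly in $\phi$. We conclude by taking real parts, since $\|a(e_n-\re\zeta^n)\|_{L^1}=O(n^{-s-2})$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{main}.}
In case (ii) the conclusions of Lemmas~\ref{jacket} and \ref{moments} are immediate, and Lemma~\ref{diag} holds for $\beta=0$. So we may treat both cases together, with $\beta=0$.

\smallskip\noindent\emph{Step 1: isolating multiple scattering.}
Fix $f\in\mathcal F$ and take $n,\sigma_n$ from Assumption~\ref{rich}. By Lemma~\ref{moments}, \eqref{window} also holds for $\tilde a$. By Lemma~\ref{source}, both $\sigma_n^{-1}ae_n$ and $\sigma_n^{-1}\tilde ae_n$ tend to $\omega_f$ in $H^{-2}$. Since $\mathcal R-\tilde{\mathcal R}=G(T-\tilde T)G$, formula \eqref{split} gives
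\begin{equation}\label{key}
t_{n,n}=P_n(\kappa)+\sigma_n^2\kappa^4\ip{(T-\tilde T)G\omega_f}{G\omega_f}+o(\sigma_n^2),
\end{equation}
where
\[
P_n(\kappa)=\kappa^2\ip{(a-\tilde a)e_n}{e_n}+\kappa^4\ip{Lae_n}{ae_n}-\kappa^4\ip{L\tilde ae_n}{\tilde ae_n}.
\]

The term $P_n$ may be much larger than $\sigma_n^2$, but it is almost a polynomial. Fix an integer $d\ge2s+4$. Keeping the first $d$ terms of the series \eqref{bessel} changes $e_n$ by $O(n^{-d})$. So $P_n$ differs by $O(n^{-d})=o(\sigma_n^2)$ from a polynomial in $\kappa$ of degree at most $4d$. Also $t_{n,n}=o(\sigma_n^2)$ by Lemma~\ref{diag}. Dividing \eqref{key} by $\sigma_n^2$, we see that
\[
\kappa^4\ip{(T-\tilde T)G\omega_f}{G\omega_f}
\]
is a uniform limit on $\Gamma$ of polynomials of degree at most $4d$. It is therefore such a polynomial on $\Gamma$, and by analyticity on the whole regular set.

\smallskip\noindent\emph{Step 2: the polynomial vanishes.}
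The kernel
\[
D_\kappa(x,y)=\ip{(T-\tilde T)G\delta_x}{G\delta_y},\qquad x,y\in\partial\Omega,
\]
is continuous and symmetric in $(x,y)$ and holomorphic in $\kappa$. By Step 1, $\partial_\kappa^{4d+1}(\kappa^4D_\kappa)$ integrates to zero against $f\otimes f$ for every $f\in\mathcal F$. By polarization and density it vanishes. Thus $\kappa^4D_\kappa(x,y)$ is a polynomial in $\kappa$. For $x\ne y$ it tends to zero along the imaginary axis, by Lemma~\ref{imag}. Hence $D_\kappa=0$ off the diagonal, and everywhere by continuity.

\smallskip\noindent\emph{Step 3: recovery of the medium.}
By rotation invariance, $G$ maps the measure $e^{\ii m\theta}\dd\theta$ on $\partial\Omega$ to a function that equals $h_m(\kappa)g_{|m|}e^{\ii m\theta}$ in $\Omega$. Write $G=G_0-S_0$. The operator $G_0$ is holomorphic at $\kappa=0$, while each mode \eqref{S} of $S_0$ has a pole there. So $h_m\not\equiv0$. Step 2 now shows that, at every regular $\kappa$,
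\[
\ip{(T-\tilde T)h}{\tilde h}=0
\]
whenever $h$ and $\tilde h$ are among the functions $g_{|m|}e^{\ii m\theta}$. By Fourier expansion, the same holds for all $L^2(\Omega)$ solutions of $(\Delta+\kappa^2)h=0$.

Let $u,\tilde u\in L^2(\Omega)$ solve $(\Delta+\kappa^2(1+a))u=0$ and $(\Delta+\kappa^2(1+\tilde a))\tilde u=0$. Then $h=u-GVu$ and $\tilde h=\tilde u-G\tilde V\tilde u$ solve the free equation, and $Th=Vu$, $\tilde T\tilde h=\tilde V\tilde u$. By the symmetry of $G$ and $\tilde T$,
\[
0=\ip{Vu}{\tilde h}-\ip h{\tilde V\tilde u}=\kappa^2\ip{(a-\tilde a)u}{\tilde u}.
\]
Choose $u=(I-\kappa^2L(1+a))^{-1}\zeta^m$ and $\tilde u=(I-\kappa^2L(1+\tilde a))^{-1}\bar\zeta^l$, and let $\kappa\to0$ through regular points. We get $\int_\Omega(a-\tilde a)\zeta^m\bar\zeta^l\dd x=0$ for all $m,l\ge0$. Hence $a=\tilde a$. \qed

\medskip
The theorem implies that adding frequencies, with the directions fixed, gives a convergent reconstruction.

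\begin{corollary}
Let $\gamma$ and $q$ be as in Theorem~\ref{main}. Let $\kappa_1,\kappa_2,\ldots$ be distinct points of a compact subset of $(0,\infty)$. Let $\mathcal K\subset\mathcal U_s$ be bounded in $L^\infty$, compact in $L^2$, and supported in a fixed disc. Suppose that $q_N\in\mathcal K$ matches both echoes of $q$ at $\kappa_1,\ldots,\kappa_N$ with error at most $\delta_N$, where $\delta_N\to0$. Then $q_N\to q$ in $L^2$.
\end{corollary}
\begin{proof}
Since $\Phi_\kappa$ maps $L^2(B)$ to $C(\overline B)$, each value of an echo is continuous on $\mathcal K$. Every limit point of $(q_N)$ therefore has the echoes of $q$ at all $\kappa_j$, and so it equals $q$.
\end{proof}

\section{Typical Media Are Rich}\label{typical}
For an integer $s\ge0$, let $X_s$ be the Banach space of real $C^s$ functions on $\mathbb R^2$ that vanish outside $\Omega$. Its elements satisfy $|a|\le C(1-r)^s$. A Borel subset of $X_s$ is \emph{prevalent} \cite{HSY} if there is a random element $\eta$ with compactly supported law such that, for every $a\in X_s$, the sum $a+\eta$ lies in the subset almost surely.

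\begin{theorem}\label{generic}
Let $\gamma$ satisfy \eqref{dio}.
\begin{itemize}
\item[(i)] For every integer $s\ge0$, the functions that are rich of order $s$ contain a dense $G_\delta$ subset of $X_s$ that is also prevalent.
\item[(ii)] Let $a$ be the restriction to $\Omega$ of a real stationary isotropic Gaussian field whose spectral density satisfies $\mathcal S(|\xi|)\asymp(1+|\xi|)^{-2-2\nu}$, where $0<\nu<1/2$. Then almost surely $a$ is bounded and rich of order $0$.
\end{itemize}
\end{theorem}

Theorem~\ref{main} applies to each such $a$ with $\inf(1+a)>0$, together with any jacket. Part (ii) includes the Mat\'ern fields with $\nu<1/2$, among them the von K\'arm\'an model with $\nu=1/3$.

\begin{proof}
(i) Fix $\varepsilon_0=1/2$. The functions that satisfy Assumption~\ref{rich} with this $\varepsilon_0$ form the $G_\delta$ set
\[
\bigcap_{f\in\mathcal F}\ \bigcap_{j\ge1}\ \bigcup_{n\in\mathcal N,\ n\ge j}\ \bigcup_{\sigma\ge n^{-s-3/2}}\big\{a:\ \|\sigma^{-1}M_{n+\cdot}(a)-f\|_n<1/j\big\}.
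\]
Let $f^{(1)},f^{(2)},\ldots$ list each element of $\mathcal F$ infinitely often, and fix a nonzero $\chi\in C_c^\infty((1,2))$ with $\chi\ge0$. Choose $n_j$ uniformly at random in $\mathcal N\cap[J_j,2J_j]$, and set
\[
\eta=\sum_j\eta_j,\qquad \eta_j=n_j^{-s-1/20}\,\chi(n_j(1-r))\,f^{(j)}(\theta)\cos n_j\theta.
\]
Given $\delta>0$, we take $J_j$ so large that $J_{j+1}\ge10J_j$, $\deg f^{(j)}\le J_j/2$, and $\|\eta_j\|_{C^s}\le2^{-j}\delta$ for every choice of $n_j$. Then the law of $\eta$ has compact support in the $\delta$-ball of $X_s$.

Only $\eta_j$ contributes to the moments of $\eta$ in the window around $n_j$. Writing $n=n_j$, we have
\[
M_{n+l}(\eta)=\pi f^{(j)}_l\,n^{-s-1/20}\int\chi(n(1-r))\,r^{n+l+1}\dd r.
\]
Put $\sigma_n=\pi n^{-s-21/20}\int\chi(t)e^{-t}\dd t$, which exceeds $n^{-s-3/2}$ for large $n$. Then $\eta$ satisfies \eqref{window} along the $j$ with $f^{(j)}=f$.

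Now let $a\in X_s$. The Minkowski and Bessel inequalities give
\[
\Big(\sum_{m\ge J/2}|M_m(a)|^2\Big)^{1/2}\le C\int_0^1r^{J/2}\|a(r,\cdot)\|_{L^2(\mathrm d\theta)}\dd r\le CJ^{-s-1}.
\]
There are at least $cJ_j^{1/5}$ choices for $n_j$, so
\[
\mathbb E\,\|\sigma_{n_j}^{-1}M_{n_j+\cdot}(a)\|_{n_j}^2\le CJ_j^{1/10-1/5}.
\]
This is summable in $j$. Hence $a+\eta$ is rich almost surely, which proves prevalence. Since $\delta$ is arbitrary, it also proves density.

(ii) The field has continuous sample paths by Kolmogorov's criterion. Its constant mean does not affect $M_n(a)$ for $n\ge1$. By rotation invariance, these moments are independent circular complex Gaussian variables. The Fourier transform of $\zeta^n\mathbf 1_\Omega$ has modulus $2\pi|J_{n+1}(|\xi|)|/|\xi|$. Therefore
\[
\mathbb E|M_n(a)|^2=C\int_0^\infty\mathcal S(t)J_{n+1}(t)^2\,\frac{\mathrm dt}t\asymp n^{-3-2\nu}.
\]
Here the range $t\le1$ is negligible, and we used the Weber--Schafheitlin integral \cite[10.22.57]{DLMF}. Take $\sigma_n=n^{-3/2-\nu}$ and $\varepsilon_0=1/2-\nu$.

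Fix $f\in\mathcal F$ and $\delta>0$, and split $\|\sigma_n^{-1}M_{n+\cdot}(a)-f\|_n^2$ into the terms with $|l|\le\ell$ and those with $|l|>\ell$. For a large fixed $\ell\ge\deg f$, Markov's inequality shows that the second part is less than $\delta$ with probability at least $1/2$. The first part involves finitely many Gaussian variables with variances bounded above and below. So it is less than $\delta$ with a probability bounded below uniformly in large $n$. The two parts are independent.

Along a subsequence of $\mathcal N$ with disjoint windows, the events that both parts are less than $\delta$ are independent. By the Borel--Cantelli lemma, infinitely many of them occur almost surely. Intersecting over $f$ and rational $\delta$ completes the proof.
\end{proof}

\section{Conclusion}\label{concl}
We have shown that frequencies can replace all but two directions in the planar inverse medium problem, for rich media in a circular jacket. The mechanism is multiple scattering, and it is absent from the Born approximation.

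The result has several limitations. It uses exact data and analytic continuation, and it gives no stability estimate and no guarantee for the training of a network. It relies on the logarithm in the planar Green function and says nothing about three dimensions. Functions that are $C^\infty$ on $\overline\Omega$, or that vanish near $\partial\Omega$, are not rich. Condition \eqref{dio} excludes the equally spaced directions of \cite{LCLZ}. Whether richness or the jacket can be dispensed with remains open.

\section*{Appendix. Proof of Lemma~\ref{imag}}
Let $\kappa=\ii\tau$ and $z=-\log\kappa$, with the principal branch. Then $\Phi_{\kappa,z}=(-\Delta+\tau^2)^{-1}$, and
\[
g_m=I_m(\tau r)/|c_m|,\qquad y_m+zc_m^2g_m=|c_m|K_m(\tau r)
\]
are positive. The identity $(r(\varphi_m'g_m-\varphi_mg_m'))'=\tau^2rb\,\varphi_mg_m$ and the sign of $b$ give $\varphi_m\ge g_m$. Hence
\[
d_m(z)\ge1,\qquad |\lambda_m|\ge c\tau^2g_m(\rho)^2.
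\]
The functions $t^{-m}I_m(t)$ and $I_m(t)/I_0(t)$ are nondecreasing, so
\[
g_m(1)/g_m(\rho)\le\min(\rho^{-m},Ce^{-c\tau}).
\]
Summing the modes \eqref{S}, we find that the kernel of $S_z$ is $O(e^{-c\tau})$ on $\overline\Omega\times\overline\Omega$.

For this $z$ we have $G_z=(-\Delta+\tau^2(1+b))^{-1}$. Put $\mathcal G=(-\Delta+\tau^2(1+q))^{-1}$. Since $1+q$ is bounded below by a positive constant, $\|\mathcal G\|\le C\tau^{-2}$. By the maximum principle, the kernels of $G_z$ and $\mathcal G$ lie between $0$ and $K_0(c\tau|x-y|)/2\pi$. In particular, $\|G_z\delta_x\|_{L^2}\le C$.

The resolvent identity shows that $(I-G_zV)^{-1}=I+\mathcal GV$ is bounded uniformly in $\tau$, and that
\[
\ip{T_zG_z\delta_x}{G_z\delta_y}=\mathcal G(x,y)-G_z(x,y).
\]
The right side decays exponentially for $x\ne y$. Finally, $G=G_z-S_z$ and $\|V\|\le C\tau^2$. So $I-GV$ is invertible for large $\tau$, and replacing $(T_z,G_z)$ by $(T,G)$ changes the left side by an exponentially small amount. \qed

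\end{document}
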